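# Counting $r$-PAGs: A Parity Law for the Search Space of Anytime Causal Discovery Under Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime FCI and the recent dcFCI algorithm learn a Partial Ancestral Graph (PAG) in stages. Stage $r$ conditions on at most $r$ variables and yields an $r$-PAG. We ask how many $r$-PAGs there are on $p$ variables, and hence how much each stage enlarges the search space. For every fixed $r$, we show that their number satisfies

$$\log_2N_r(p)=\binom p2+\frac12\Big\lfloor\frac r2\Big\rfloor\,p\log_2p+O(p).$$

Up to exponential factors, each even stage therefore multiplies the search space by $\sqrt{p!}$, and each odd stage leaves it unchanged. We also determine the second term asymptotically for all $2\le r=o(p)$. It is governed by a binomial quantile and undergoes a transition at $r=\log_2p$. For sublinear $r$, almost every $r$-PAG has a directed edge on only a vanishing fraction of its pairs.

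## I. Introduction

A structural causal model constrains the distribution of its observed variables through conditional independencies, and constraint-based causal discovery reads these constraints backwards. When confounders may be unmeasured, the constraints are encoded by a Maximal Ancestral Graph (MAG) [1]. Its Markov Equivalence Class (MEC) is summarized by a PAG, which the Fast Causal Inference (FCI) algorithm recovers from correct test results [2].

Tests with large conditioning sets are often unreliable. Spirtes [3] showed that FCI remains sound when it is stopped after conditioning sets of size $r$. Ribeiro and Heider [4] call the result an *$r$-PAG* and make these graphs the search space of their dcFCI algorithm. At stage $r$, dcFCI refines each retained $(r-1)$-PAG using every subset of the newly observed independencies. It discards the invalid results and ranks the rest.

Their complexity analysis bounds the number of subsets by $2^{O(p^{r+2})}$, but does not say how many valid candidates exist. There are $2^{\binom p2}$ different $0$-PAGs and at most $4^{\binom p2}$ MAGs. It is not evident where the $r$-PAGs fall between these numbers, since a single conditioning variable already allows quadratically many edges to be oriented. To our knowledge, no asymptotic count has been given for any fixed $r\ge1$. Appendix A reviews the related literature.

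This work makes the following contributions:

1. For fixed $r$, the number of $r$-PAGs is determined up to a factor $2^{O(p)}$. To this precision it depends on $r$ only through $\lfloor r/2\rfloor$ (Theorem 1).
2. For all $2\le r=o(p)$, the excess $\log_2N_r(p)-\binom p2$ is determined asymptotically. For growing $r$, it is about $\frac14rp\log_2(p/r)$ when $r\le\log_2p$, and twice that when $r\gg\log p$. Its order of magnitude is determined for all $r\ge2$ (Theorem 2).
3. These results yield the average number of valid refinements at each stage, and a bound on the number of directed edges in a typical $r$-PAG (Corollaries 1 and 2).

## II. Illustrative Example

Start with a graph whose edges are all bidirected. Every non-adjacent pair is marginally independent, so each of the $\binom p2$ adjacencies can be chosen freely. Now give two variables $x$ and $y$ one cause each, $z\to x$ and $z'\to y$. Two configurations can remove the freedom to leave $x$ and $y$ non-adjacent.

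- **Too many paths to block.** If $z\leftrightarrow y$ and $z'\leftrightarrow x$, every separator of $x$ and $y$ contains both $z$ and $z'$. The pair is then adjacent in the $1$-PAG. With $s$ causes each, up to $2s$ conditioning variables are needed.
- **An inducing path.** If also $z\leftrightarrow z'$, then no set separates $x$ and $y$.

The second configuration can be avoided by drawing all causes from a pool of $k$ mutually non-adjacent variables. This gives up about $k^2/2$ bits, while letting every other variable choose $s$ causes gains about $sp\log_2k$ bits. For fixed $s$, the best pool has size of order $\sqrt p$, and the net gain is about $\frac12sp\log_2p$. The first configuration is avoided by taking $s=\lfloor r/2\rfloor$.

When $r$ is large, only about half of the $2s$ causes need to be blocked for a typical pair, so $s$ can approach $r$. Most of our work goes into proving that no other family of graphs does asymptotically better.

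## III. Background

### A. Notation and Terminology

Graphs have a labelled vertex set $V$ of size $p$ and at most one edge, directed or bidirected, on each pair. Thus latent confounding is allowed and selection bias is not.

We write $\operatorname{pa}(x)$ for the parents of $x$, and $\operatorname{An}(S)$ for the ancestors of $S$, including $S$ itself. A set $A$ is *ancestral* if $\operatorname{An}(A)=A$. A graph is *ancestral* if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors.

A set $S\subseteq V\setminus\{x,y\}$ *separates* (m-separates) $x$ and $y$ if every path between them has a non-collider in $S$ or a collider outside $\operatorname{An}(S)$. A MAG is an ancestral graph in which every non-adjacent pair has a separator.

Logarithms are binary, and $h$ is the binary entropy function. Unless stated otherwise, $1\le r\le p-2$, implied constants are absolute, and

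$$\ell=\log(2p/r),\qquad t=200r.$$

Note that $\ell\sqrt{r/p}=O(1)$, so $r\ell=O(p)$. A set of size $n$ has at most

$$\binom{n+t}{t}\le\big(e(1+n/t)\big)^t\tag{1}$$

subsets of size at most $t$. In particular, such a subset of $V$ can be described in $O(r\ell)$ bits.

### B. Characterization of $r$-PAGs

**Definition 1.** Two ancestral graphs belong to the same *$r$-MEC* if they have the same separations by sets of size at most $r$. An ancestral graph is *$r$-closed* if every non-adjacent pair has a separator of size at most $r$.

The next fact follows the closure constructions of Spirtes [3] and Kocaoglu [5]. We include a proof for completeness.

**Proposition 1.** *Every $r$-MEC contains an $r$-closed graph, and any two such graphs in it are Markov equivalent.*

The common PAG of these graphs is the $r$-PAG. It is the graph that the FCI orientation rules [2] produce from separators of size at most $r$. Thus $r$-PAGs correspond bijectively to $r$-MECs. Let $N_r(p)$ be their number, and put

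$$E_r(p)=\log N_r(p)-\binom p2 .$$

Bidirected graphs realize every pattern of pairwise marginal independence, so $E_0(p)=0$. Clearly, $E_r(p)$ is nondecreasing in $r$.

**Proposition 2.** *Induced subgraphs of an $r$-closed graph are $r$-closed. If $x$ and $y$ are non-adjacent in an $r$-closed graph, then:*

*(a) at most $r$ common neighbors of $x$ and $y$ belong to $\operatorname{pa}(x)\cup\operatorname{pa}(y)$;*

*(b) there are no edges $z\to x$ and $z'\to y$ with $x\leftrightarrow z'\leftrightarrow z\leftrightarrow y$.*

### C. Tail Inequalities

We use three known bounds. For integers $a\le n\le2a$, the standard binomial estimate is

$$\frac{2^{-I(n)}}{n+1}\le\Pr[\operatorname{Bin}(n,\tfrac12)\ge a]\le2^{-I(n)},\qquad I(n)=n\big(1-h(a/n)\big).\tag{2}$$

The function $I$ is convex and decreasing on $[a,2a]$, with $I(2a)=0$.

If $Y=\sum_ic_i\xi_i$ for independent fair bits $\xi_i$, Hoeffding's inequality [6] gives, for $b>0$,

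$$\Pr[Y\le\mathbb EY-b]=\Pr[Y\ge\mathbb EY+b]\le\exp\Big(-2b^2\Big/\sum_ic_i^2\Big).\tag{3}$$

Finally, let $X$ count how many of a family of increasing events of independent bits occur. Let $\mu=\mathbb EX$, and let $\Delta$ be the sum of $\Pr[A\cap A']$ over ordered pairs of distinct, dependent events of the family. Janson's inequality, in the form proved by Riordan and Warnke [7], gives

$$\Pr[X\le\mu/2]\le\exp\Big(-\frac{\mu^2}{8(\mu+\Delta)}\Big).\tag{4}$$

## IV. The Number of $r$-PAGs

All proofs are in Appendix B.

### A. A Large Family of $r$-PAGs

The following quantity measures how many causes each variable can have before too many pairs are forced to be adjacent.

**Definition 2 (Parent Capacity).** Let

$$\sigma=\sigma(r,p)=\max\big\{s\in\mathbb Z_{\ge0}:\ \Pr[\operatorname{Bin}(2s,\tfrac12)>r]\le1/p\big\}.$$

We always have $\lfloor r/2\rfloor\le\sigma\le r$. The definition, together with (2) and (3), gives three regimes.

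| Order $r$ | Capacity $\sigma$ |
|---|---|
| $r<\log p-2$ | exactly $\lfloor r/2\rfloor$ |
| $r\sim\rho\log p$, with $\rho\ge1$ | $(\xi+o(1))r$, where $\xi\in[\frac12,1)$ solves $2\xi\rho\big(1-h(\frac1{2\xi})\big)=1$ |
| $r/\log p\to\infty$ | $(1-o(1))r$ |

**Proposition 3.** *$E_r(p)\ge\frac12\sigma p\ell-O(rp)$.*

### B. Reduction to Graphs with Few Parents

A vertex of an $r$-closed graph can have arbitrarily many parents, as in a complete graph. We show that such vertices contribute little to the count.

**Definition 3.** For $K\subseteq V$, let $\mathcal D_K$ be the set of directed acyclic graphs (DAGs) on $K$ with in-degrees at most $t$. A bidirected graph $B$ on $K$ is *admissible* for $D\in\mathcal D_K$ if no pair is joined in both graphs and $D\cup B$ is an $r$-closed ancestral graph. Let $\omega(D)$ be the probability that a uniformly random $B$ is admissible, and put

$$Z=\max_{K\subseteq V}\ \sum_{D\in\mathcal D_K}\omega(D).$$

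Thus at most $2^{\binom{|K|}2}Z$ graphs on $K$ are $r$-closed with in-degrees at most $t$.

**Proposition 4.** *$E_r(p)\le\log Z+O(rp)$.*

The next result weighs the number of choices for the directed edges against the probability of avoiding the configurations in Proposition 2.

**Proposition 5.** *We have $\log Z=O(rp\ell)$. Moreover:*

*(a) for fixed $r$, $\ \log Z\le\frac12\lfloor r/2\rfloor p\log p+O_r(p)$;*

*(b) if $r\to\infty$ and $r=o(p)$, then $\log Z\le\frac12\sigma p\ell+o(rp\ell)$.*

### C. The Size of the Search Space

**Theorem 1 (Parity Law).** *For every fixed $r\ge0$,*

$$\log N_r(p)=\binom p2+\frac12\Big\lfloor\frac r2\Big\rfloor p\log p+O_r(p).$$

**Theorem 2 (All Sublinear Orders).** *If $2\le r=o(p)$, then*

$$\log N_r(p)=\binom p2+\Big(\frac12+o(1)\Big)\,\sigma(r,p)\,p\log\frac pr .$$

*For large $p$, we also have $E_r(p)=\Theta\big(rp\log(2p/r)\big)$, uniformly over $2\le r\le p-2$.*

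Each $r$-PAG refines exactly one $(r-1)$-PAG. The search space of dcFCI is therefore a tree, whose mean branching factor at stage $r$ is $N_r(p)/N_{r-1}(p)$.

**Corollary 1 (Mean Branching).** *For fixed $r\ge1$, the average number of $r$-PAGs refining an $(r-1)$-PAG is $2^{O_r(p)}$ if $r$ is odd, and $\sqrt{p!}\,2^{\pm O_r(p)}$ if $r$ is even.*

**Corollary 2 (Few Directed Edges).** *If $r=o(p)$, then for large $p$, all but a fraction $2^{-p}$ of the $r$-PAGs have $O(p\sqrt{rp\ell})=o(p^2)$ directed edges.*

**Remark 1.** The logarithm of the number of MECs of DAGs without latent variables is $\binom p2+p\log p+O(p)$ [8], [9]. For large $p$, the $r$-PAGs are thus fewer than these classes when $r\le3$, although they allow latent confounding. They are more numerous when $r\ge6$.

## V. Conclusion, Limitations, and Future Work

We determined how the number of causal hypotheses that independence tests can distinguish grows with the size of the conditioning sets. For sublinear $r$, marginal tests already account for the leading term of its logarithm. The second term is attained by graphs in which each variable draws $\sigma$ causes from a pool of about $\sqrt{rp}$ variables. For fixed $r$, one more cause per variable requires two more conditioning variables, which produces the parity law.

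These results concern the whole search space. A particular PAG can have far more refinements than the average, so they do not predict the running time of dcFCI on a given dataset. We have not identified the linear term in Theorem 1, and for $r$ proportional to $p$ we obtain only the order of the excess. Extending the count to selection bias is another natural direction.

## Appendix A. Related Work

*Counting equivalence classes.* Gillispie and Perlman [10] enumerated the MECs of small DAGs. Schmid and Sly [9] proved that the ratio of MECs to DAGs tends to a positive constant. Jahn, Eberhardt, and Schulman [11] gave lower bounds on class sizes for sparse DAGs, acyclic directed mixed graphs, and cyclic graphs. These works allow conditioning sets of every size.

*Low-order independencies.* Textor, Idelberger, and Liśkiewicz [12] characterized the causal structures compatible with given marginal independencies. Wienöbst and Liśkiewicz [13] treated DAGs at every bounded order. Kocaoglu [5] characterized bounded-order equivalence of DAGs through closure graphs, which are MAGs. These works represent and learn individual classes, whereas we count the classes.

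*Methods.* Removing vertices whose edges have short descriptions is a strategy used by Kleitman and Rothschild [14] to count partial orders. Confining a large set by means of a small, greedily chosen subset is the container idea of Kleitman and Winston [15]. The proof of Proposition 4 adapts both ideas.

## Appendix B. Proofs of Propositions and Theorems

We begin with a reformulation of the augmentation criterion [1, Theorem 3.18]. That criterion says that $S$ separates $x$ and $y$ exactly when it disconnects them in the undirected graph on $A=\operatorname{An}(\{x,y\}\cup S)$ that joins the endpoints of every collider path of $G[A]$.

**Lemma 1.** *In an ancestral graph $G$, a set $S\subseteq V\setminus\{x,y\}$ separates $x$ and $y$ if and only if some ancestral set $A\supseteq\{x,y\}\cup S$ has a partition $A_1\ni x$, $A_2\ni y$ in which every edge between the parts is directed and has its tail in $S$.*

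We call such a partition a *cut* for $S$.

*Proof.* Suppose that a cut exists. A connecting path lies within $\operatorname{An}(\{x,y\}\cup S)\subseteq A$, so it uses a crossing edge. The tail of that edge is a non-collider in $S$, a contradiction.

Conversely, suppose that $S$ separates $x$ and $y$, and take $A=\operatorname{An}(\{x,y\}\cup S)$. Consider walks from $x$ in $G[A]$ that have no non-collider in $S$. Let $A_1$ consist of the vertices outside $S$ reached by such a walk, and the vertices in $S$ reached by such a walk with an arrowhead.

Splitting a walk at its non-colliders gives collider walks, and a collider walk with distinct endpoints contains a collider path between them. Hence $y\notin A_1$ by the augmentation criterion.

Consider an edge between $a\in A_1$ and $b\in A\setminus A_1$. Unless it is $a\to b$ with $a\in S$, the walk to $a$ extends along it. In that case, $b\notin A_1$ forces $b\in S$ and $b\to a$. ∎

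### Proof of Proposition 1

Given an ancestral graph $G$, form $G^+$ by joining every pair that has no separator of size at most $r$. Direct the edge from ancestor to descendant if the pair is so related, and make it bidirected otherwise. Then $G^+$ contains $G$, has the same ancestor relation, and is ancestral. Every separation of $G^+$ holds in $G$.

Conversely, take a cut of $G$ for a set $S$ with $|S|\le r$. Consider a crossing edge of $G^+$, with endpoints $a,b$ named so that $b\notin\operatorname{An}(a)$. Suppose that it is not an edge $a\to b$ with $a\in S$.

In $A'=\operatorname{An}(\{a,b\})$, the vertex $b$ has no child. The vertex $a$ has a child only if it is an ancestor of $b$, and then $a\notin S$. So neither vertex is the tail of a crossing edge of $G[A']$. The restricted cut shows that $(S\cap A')\setminus\{a,b\}$ separates $a$ and $b$ in $G$, a contradiction. Hence the cut is also a cut of $G^+$. It follows that $G^+$ lies in the $r$-MEC of $G$ and is $r$-closed.

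Two $r$-closed graphs in one $r$-MEC are MAGs with the same skeleton and a common separator for each non-adjacent pair. The middle vertex of an unshielded triple, or the discriminated vertex of a discriminating path, is a non-collider exactly when it lies in a given separator of the endpoints. The graphs therefore agree on all unshielded triples and all shared discriminating paths, which characterizes Markov equivalence [16]. ∎

### Proof of Proposition 2

Cuts restrict to induced subgraphs, which proves the first claim. Each vertex counted in (a) is a non-collider on a two-edge path from $x$ to $y$, so it belongs to every separator. In (b), every ancestral set containing $x$ and $y$ contains the whole bidirected path, so no cut exists. ∎

### Proof of Proposition 3

Partition $V$ into a pool $T$ of size $k=\lceil\sqrt{rp}\rceil$, one vertex $w$, and a set $W$ of size $n=p-k-1$. Consider the following graphs:

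- The set $T$ spans no edge.
- The edges at $w$ are exactly $w\leftrightarrow z$ for $z\in T$.
- Each $x\in W$ has exactly $\sigma$ parents, all in $T$.
- Every other pair within $W$, or between $W$ and $T$, is bidirected or non-adjacent.

These graphs are ancestral. For non-adjacent $a,b$, every path between them within $\operatorname{An}(\{a,b\})$ has two edges, because $T$ spans no edge. So $a$ and $b$ are separated by the set $S_{ab}$ of their common neighbors in $\operatorname{pa}(a)\cup\operatorname{pa}(b)$. Unless both lie in $W$, we have $|S_{ab}|\le\sigma\le r$.

Fix the parent sets, and choose the remaining pairs between $W$ and $T$ uniformly at random. If $x,y\in W$ share $j$ parents, then $|S_{xy}|$ is distributed as $j+\operatorname{Bin}(2\sigma-2j,\frac12)$. Since $\Pr[\operatorname{Bin}(2j,\frac12)\ge j]\ge\frac12$,

$$\Pr[|S_{xy}|>r]\le2\Pr[\operatorname{Bin}(2\sigma,\tfrac12)>r]\le2/p.$$

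By Markov's inequality, with probability at least $\frac12$ at most $2p$ pairs have $|S_{xy}|>r$. Join those pairs, and choose the others within $W$ freely. This gives at least

$$\binom k\sigma^{n}\,2^{(k-\sigma)n-1}\,2^{\binom n2-2p}$$

$r$-closed graphs.

Their $r$-MECs are distinct. Indeed, the $r$-MEC determines the skeleton. An edge between $z\in T$ and $x\in W$ is directed exactly when $z$ belongs to a separator of $w$ and $x$ of size at most $r$.

Finally, $\binom n2+kn=\binom p2-O(rp)$ and $\binom k\sigma\ge(p/r)^{\sigma/2}$. Since $(k+1)\sigma\ell=O(rp)$, the bound follows. ∎

### Proof of Proposition 4

We may assume $r\le\alpha p$ for a small absolute constant $\alpha>0$, since otherwise the bound $N_r(p)\le4^{\binom p2}$ suffices. By Proposition 1, it is enough to count $r$-closed graphs. Fix one, $G$, and a topological order $\prec$ of it.

**Step 1: Removing vertices.** We remove vertices one at a time. The current graph $G'$, on $n$ vertices, is always $r$-closed.

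If some vertex is adjacent to all the others, remove it and put it in a set $U$. Otherwise, if all in-degrees are at most $t$, stop and call the remaining vertex set $K$.

In the remaining case, let $y$ be the $\prec$-last vertex with more than $t$ parents in $G'$. Let $P$ be its set of parents and $X\ne\emptyset$ its set of non-neighbors. For $P_0\subseteq P$ and $X_0\subseteq X$, define within $G'$

$$X^*=\{v:\ v\text{ has at most }r\text{ neighbors in }P_0\},$$

$$P^*=\{v:\ v\text{ has no neighbor in }X_0\}.$$

Start with $P_0=X_0=\emptyset$ and enlarge both sets greedily.

- While some vertex of $P\setminus P_0$ has more than $n/100$ neighbors in $X^*$, add it to $P_0$. Each addition gives a new neighbor in $P_0$ to more than $n/100$ members of $X^*$, and a vertex leaves $X^*$ on acquiring $r+1$ such neighbors. Hence $|P_0|\le100(r+1)\le t<|P|$.
- While some vertex of $X\setminus X_0$ has more than $n/100$ neighbors in $P^*$, add it to $X_0$. Each addition removes more than $n/100$ vertices from $P^*$. Hence $|X_0|\le100$.

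By Proposition 2(a), $X\subseteq X^*$ and $|P\setminus P^*|\le r|X_0|\le t$. Remove one vertex $v$ by the first applicable rule below, and put it in a set $M$.

- (i) If $|X^*|\ge0.45n$, take any $v\in P\setminus P_0$.
- (ii) If $|P^*|\ge0.45n$ and $X\ne X_0$, take any $v\in X\setminus X_0$.
- (iii) Otherwise, take $v=y$.

For each vertex $x$, let $L_x$ be the set of its parents that are removed by rule (iii) while $x$ is present. When the first of them, $y$, is removed, we have $y\prec x$, so $x$ has at most $t$ parents in the current graph. Thus $|L_x|\le t$.

**Step 2: Describing a vertex of $M$.** Suppose that we know $G'-v$, the position of $v$ in $\prec$ relative to every vertex, all the sets $L_x$, the rule used, and the three sets $P_0$, $X_0$, and $P\setminus P^*$. We claim that at most $2^{0.99n}$ possibilities remain for $G'$.

Since $v\notin P_0\cup X_0$, the sets $X^*\setminus\{v\}$ and $P^*\setminus\{v\}$ are known.

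Under rules (i) and (ii), $v$ has at most $n/100$ neighbors in one of these sets, and at most $0.55n$ other vertices lie outside that set. Given $\prec$, each pair has three possible states. The number of possibilities is therefore at most

$$3^{0.55n}\,2^{(h(0.01)+0.01)n}\le2^{0.99n}.$$

Under rule (iii), the sets $L_x$ give the children of $v$. It suffices to specify $P\cap P^*$ and $X$, since all remaining edges at $v$ are bidirected. If $X=X_0$, then $X$ is known, and $|P^*|\le0.99n$ because $X_0\ne\emptyset$. Otherwise $|P^*|+|X^*|\le0.9n$. This proves the claim.

**Step 3: Describing $U$.** The set $U$ is a clique and is completely joined to $K$. Put $u=|U|$. On a clique of an ancestral graph, the relation $\to$ is a strict partial order.

Given a topological order of $U$, each pair in $U$ has two states, and transitivity excludes one of the eight patterns on every triple. A Latin square provides $\lfloor u/3\rfloor^2$ triples no two of which share a pair. Hence the number of possibilities for $G[U]$ is at most

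$$u!\,2^{\binom u2}(7/8)^{\lfloor u/3\rfloor^2}\le2^{\binom u2-u^2/100+O(1)}.$$

For $x\in K$, its parents in $U$ form a down-set and its children in $U$ form an up-set. Every such parent lies below every such child. Record the union of the maximal parents and the minimal children. If both sets are nonempty, they are the two levels of this union. Otherwise the union is an antichain, and one more bit says which set it is. So the edges between $x$ and $U$ require at most $u+1$ bits.

**Step 4: Counting.** Fix the partition $(K,U,M)$, and put $m=|M|$. We first record the following auxiliary data.

- For each vertex, record how many members of $M$ precede it in $\prec$, and how many precede it in the removal order, with $K$ placed last. This determines both orders on all pairs meeting $M$ and costs $2p\log(m+1)$ bits.
- Record the sets $L_x\subseteq M$. By (1), this costs at most $pt\log(e(1+m/t))$ bits.
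- For each member of $M$, record its rule and its three sets. This costs $O(mr\ell)$ bits.

For any fixed $\eta>0$, these costs total at most $\eta mp+O_\eta(rp)$, provided that $\alpha$ is small enough. Here we use $\log(1+x)\le\varepsilon x+O_\varepsilon(1)$ for $x\ge0$, and the fact that $r\ell/p\to0$ as $r/p\to0$.

Next, describe $G[K]$ in $\binom{|K|}2+\log Z$ bits, and the rest of $G[K\cup U]$ by Step 3. Use one bit for each pair consisting of a member of $U$ and a member of $M$ removed later. Such a pair is adjacent, and its order is known.

Finally, restore the vertices $v\in M$ in reverse order of removal, using Step 2. Let $n_v$ be the size of the current graph when $v$ was removed. The graph $G'-v$ is already known at this point, and we spend $0.99n_v$ bits on $n_v-1$ pairs. Moreover,

$$\sum_{v\in M}n_v\ge\sum_{i=1}^m(|K|+i)\ge\frac{m(p-u)}2.$$

Every pair has now been described once. Compared with one bit per pair, we have saved $u^2/100+m(p-u)/200$ bits and spent an extra $\log Z+O(p)$ bits, besides the auxiliary data. Considering $u\le p/2$ and $u>p/2$ separately shows that the saving is $\Omega(mp+u^2)$.

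Take $\eta$ small. For an absolute constant $c>0$, the logarithm of the number of graphs with the given partition is then at most

$$\binom p2+\log Z+O(rp)-c\,(mp+u^2).\tag{5}$$

Summing over the $3^p$ partitions completes the proof. ∎

### Proof of Proposition 5

Fix $K$ and write $\mathcal D=\mathcal D_K$. All estimates below are uniform in $K$. By (1), $\log|\mathcal D|=O(rp\ell)$, which proves the first claim.

Let $B$ be a uniformly random bidirected graph on $K$, and put $\Pi(D)=-\log\omega(D)$. Graphs with $\omega(D)=0$ may be ignored.

**Lemma 2.** *Suppose that each of $\nu$ events prescribes the states of $k$ pairs in $B$ and makes $B$ inadmissible for $D$. If each pair is used by at most $g$ of the events, then $\Pi(D)\ge2^{-k}\nu/(kg)$.*

*Proof.* Greedily select at least $\nu/(kg)$ events that use disjoint sets of pairs. They are independent, and each has probability $2^{-k}$. An admissible $B$ avoids them all, and $-\log(1-2^{-k})\ge2^{-k}$. ∎

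For $F\in\mathcal D$, let $a_F(d)$ count the edges whose tails have out-degree at most $d$ in $F$. Define

$$\Phi(F)=\sum_{j\ge0:\ 2^j\le p}a_F(2^j).$$

Let $H$ be the set of powers of two in $(\sqrt{rp},p]$, so that $|H|\le\ell/2+1$.

**Lemma 3.** *We have $\sum_{F\in\mathcal D}2^{-\Phi(F)}\le2^{O(rp)}$. For every $D\in\mathcal D$ and every subgraph $F\subseteq D$,*

$$\Phi(F)\le\tfrac12\Pi(D)+\sum_{d\in H}a_F(d)+O(rp).\tag{6}$$

*Proof.* There are at most $2^{p+tp}$ out-degree sequences $(d_z)$. The sequence determines $\Phi$, and $\Phi\ge\sum_zd_z(\log(p/d_z)-1)$, where terms with $d_z=0$ are omitted. The number of graphs with a given sequence is at most

$$\prod_z(ep/d_z)^{d_z}\le2^{\Phi}(2e)^{tp}.$$

This proves the first claim.

For the second, fix $d\ge t$ and call the $a=a_F(d)$ edges counted by $a_F(d)$ *light*. Each vertex meets at most $2d$ light edges. Consider unordered pairs of light edges $z\to x$ and $z'\to y$ with four distinct endpoints and with $x,y$ non-adjacent in $D$. There are at least $a^2/2-2da-t^2a$ such pairs. This is at least $a^2/4$ unless $a<8d+4t^2$.

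With each pair, associate the event that $B$ contains $xz'$, $z'z$, and $zy$, and omits $xy$. By Proposition 2(b), this event makes $B$ inadmissible. Each pair of vertices is used by at most $(2d)^2$ events. Lemma 2 gives

$$a_F(d)=O\big(d+t^2+d\sqrt{\Pi(D)}\big).$$

For $d<t$, use $a_F(d)\le pd$ instead. The sum of $a_F(d)$ over powers of two $d\le\sqrt{rp}$ is then

$$O\big(rp+r^2\ell+\sqrt{rp\,\Pi(D)}\big)\le\tfrac12\Pi(D)+O(rp).$$

This proves (6). ∎

**Part (a).** Constants in this part may depend on $r$. Put $s=\lfloor r/2\rfloor$. Let $b(d)$ count the vertices that have at least $s+1$ parents of out-degree at most $d$ in $D$. For each such vertex $x$, fix a set $Q_x$ of $s+1$ of these parents.

Each $Q_x$ meets at most $(s+1)d$ of the chosen sets, and at most $t\,b(d)$ pairs of these vertices are adjacent in $D$. So either $b(d)=O(d)$, or at least $b(d)^2/4$ pairs $\{x,y\}$ are non-adjacent in $D$ and have $Q_x\cap Q_y=\emptyset$.

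For such a pair, consider the event that $B$ joins $x$ to all of $Q_y$, joins $y$ to all of $Q_x$, and omits $xy$. Since $2s+2>r$, this event makes $B$ inadmissible by Proposition 2(a). It uses $2s+3$ pairs, and each pair is used by at most $2d+1$ events. Lemma 2 gives

$$b(d)=O\big(d+\sqrt{d\,\Pi(D)}\big).$$

Since $a_D(d)\le sp+t\,b(d)$, we obtain

$$\sum_{d\in H}a_D(d)\le\tfrac12sp\log p+O\big(p+\sqrt{p\,\Pi(D)}\big)\le\tfrac12sp\log p+\tfrac12\Pi(D)+O(p).$$

By (6) with $F=D$,

$$\omega(D)\le2^{-\Phi(D)+\frac12sp\log p+O(p)}.$$

Summing over $D$ with Lemma 3 proves (a).

**Part (b).** By passing to subsequences, assume that either $r\le\log^2p$ throughout (the *small case*) or $r>\log^2p$ throughout (the *large case*). Fix $\delta\in(0,\frac12)$, and put

$$q=\sigma+1+\lceil\delta r\rceil,\qquad q'=q+\lceil\delta r\rceil,\qquad\Lambda=2^{\delta\ell},\qquad d=\lceil p/\Lambda\rceil,\qquad J=\lceil1/\delta\rceil.$$

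For large $p$, we have $q'\le3r$ and $d\le2p/\Lambda=o(p)$.

Given $D$, choose a maximal family $(Q_x)_{x\in W}$, with $W\subseteq K$, of $q'$-element sets $Q_x\subseteq\operatorname{pa}(x)$ such that:

- every vertex lies in at most $d$ of the sets;
- in the small case, any two of the sets share fewer than $J$ vertices.

*Step 1: Graphs with $|W|\le\delta p$.* Call a vertex *full* if it lies in $d$ of the sets. There are at most $q'\Lambda$ full vertices.

For $x\notin W$, delete the full vertices from $\operatorname{pa}(x)$. In the small case, also repeatedly delete $J$ vertices that lie in a common $Q_y$, for as long as possible. By maximality of the family, fewer than $q'$ parents remain. Let $F$ consist of the edges from these remaining parents, over all $x\notin W$, and let $R=D\setminus F$.

We can describe $R$ as follows.

- Give $W$, and give $\operatorname{pa}(x)$ and $Q_x$ for each $x\in W$. This takes $p+O(\delta rp\ell)$ bits.
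- For each $x\notin W$, give its full parents. By (1), this takes $O(r+\delta r\ell)$ bits per vertex.
- In the small case, give the at most $t/J$ deleted $J$-sets of each $x\notin W$. There are at most $p(q')^J$ choices for each set, so this takes $O(\delta r\log p+r\log r)$ bits per vertex.

For large $p$, there are thus at most $2^{O(\delta rp\ell)}$ possibilities for $R$, with an absolute implied constant. Since $F$ has at most $q'p$ edges, (6) gives

$$\omega(D)\le2^{-\Phi(F)+q'p\ell/2+O(rp)}.$$

Summing over $F$ and $R$ with Lemma 3, these graphs contribute at most

$$2^{\sigma p\ell/2+O(\delta rp\ell)}\tag{7}$$

to $\sum_D\omega(D)$.

*Step 2: Graphs with $|W|>\delta p$.* We show that $\Pi(D)/(rp\ell)\to\infty$ uniformly over these graphs. Constants in this step may depend on $\delta$.

First we make the index set disjoint from the parent sets. Mark each vertex independently with probability $\delta/6$. By Markov's inequality, each $x\in W$ has probability at least $\delta/12$ of being marked while at most $\delta r$ members of $Q_x$ are marked. In some outcome, these vertices form a set $W'$ of size $n\ge\delta^2p/12$. For $x\in W'$, shrink $Q_x$ to $q$ unmarked vertices. All these sets now avoid $W'$.

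For distinct $x,y\in W'$, let $Y_{xy}$ count the edges of $B$ between $x$ and $Q_y\setminus Q_x$, together with those between $y$ and $Q_x\setminus Q_y$. Call the pair *forced* if it is non-adjacent in $D$ and $Y_{xy}>r$.

By Proposition 2(a), an admissible $B$ contains every forced pair. The states of the pairs inside $W'$ are independent of all the $Y_{xy}$. So, for every $b>0$,

$$\omega(D)\le\Pr[\text{fewer than }b\text{ pairs are forced}]+2^{-b}.\tag{8}$$

*The large case.* Here $\sigma=(1-o(1))r$. Put $\nu=\binom n2$ and $Y=\sum_{\{x,y\}}Y_{xy}$. Since $\sum_{\{x,y\}}|Q_x\cap Q_y|\le nqd=o(q\nu)$, we have

$$\mathbb EY\ge(1+\delta-o(1))r\nu.$$

The variable $Y$ is a weighted sum of independent fair bits, with weights at most $d$ and total weight at most $2q\nu$. By (3),

$$\Pr[Y\le(1+\delta/2)r\nu]\le\exp(-\Omega(r\nu/d))\le\exp(-\Omega(rp\Lambda)).$$

Outside this event, at least $\delta r\nu/(4q)=\Omega(p^2)$ pairs have $Y_{xy}>r$, because $Y_{xy}\le2q$. At most $tp=o(p^2)$ of them are adjacent in $D$. By (8),

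$$\Pi(D)=\Omega\big(\min\{rp\Lambda,\,p^2\}\big).$$

Both $\Lambda/\ell$ and $p/(r\ell)$ tend to infinity, as required.

*The small case.* Here $\Lambda=p^{\delta-o(1)}$ and $qd=o(p)$. Hence $\nu=(1-o(1))\binom n2$ pairs are non-adjacent in $D$ and have $Q_x\cap Q_y=\emptyset$. Each of them is forced with probability

$$\pi=\Pr[\operatorname{Bin}(2q,\tfrac12)>r].$$

We claim that $\pi\ge p^{-1+\delta-o(1)}$. If $q\ge r+1$, then $\pi\ge\frac12$. Otherwise, apply (2) with $a=r+1$, and put $n_0=2\sigma+2\ge a$. The definition of $\sigma$ gives $I(n_0)<\log p$. Since $2q-n_0\ge\delta a$ and $2a-n_0\le a$, convexity gives

$$I(2q)\le\frac{2a-2q}{2a-n_0}\,I(n_0)\le(1-\delta)\log p.$$

The lower bound in (2) proves the claim.

The $\nu$ events $\{Y_{xy}>r\}$ are increasing. Two of them share a bit only if their pairs have the form $\{x,y\}$ and $\{x,y'\}$ with $Q_y\cap Q_{y'}\ne\emptyset$. Each event therefore shares bits with at most $2qd$ others, and it shares fewer than $J$ bits with each.

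Given their shared bits, two events are independent, and each has conditional probability at most $2^J\pi$. Their joint probability is thus at most $2^J\pi^2$. In (4), we have $\mu=\nu\pi$ and $\Delta\le2^{J+1}qd\,\nu\pi^2$. Taking $b=\mu/2$ in (8) gives

$$\Pi(D)=\Omega\Big(\min\Big\{\nu\pi,\ \frac{\nu}{qd}\Big\}\Big)\ge p^{1+\delta-o(1)}.$$

Since $rp\ell=O(p\log^3p)$, this is again as required.

*Step 3: Conclusion.* Because $\log|\mathcal D|=O(rp\ell)$, the graphs of Step 2 contribute at most $1$ to $\sum_D\omega(D)$ for large $p$. Together with (7), and since $\delta$ is arbitrary, this proves (b). ∎

### Proofs of Theorems 1 and 2

Theorem 1 is immediate for $r=0$. For fixed $r\ge1$, the lower bound is Proposition 3 with $\sigma\ge\lfloor r/2\rfloor$. The upper bound follows from Propositions 4 and 5(a).

Now let $2\le r=o(p)$. Then $\sigma\ge r/3$ and $\ell\sim\log(p/r)\to\infty$. Every subsequence has a further subsequence on which $r$ is constant or tends to infinity. In the first case, the asymptotic formula of Theorem 2 follows from Theorem 1. In the second, it follows from Propositions 3, 4, and 5(b).

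Propositions 4 and 5 give $E_r(p)=O(rp\ell)$ for all $r$. Proposition 3 gives $E_r(p)=\Omega(rp\ell)$ for $2\le r\le\beta p$, where $\beta>0$ is a small absolute constant. For larger $r$, monotonicity gives $E_r(p)\ge E_{\lfloor\beta p\rfloor}(p)=\Omega(p^2)$, and $rp\ell=O(p^2)$. ∎

### Proofs of Corollaries 1 and 2

Corollary 1 follows by subtracting the estimates of Theorem 1 for $r$ and $r-1$, using $\log p!=p\log p+O(p)$.

For Corollary 2, apply (5) with $\log Z=O(rp\ell)$. For a large absolute constant $C$, the number of $r$-closed graphs with $mp+u^2>Crp\ell$ is at most

$$2^{\binom p2-p}\le2^{-p}N_r(p).$$

Every other $r$-closed graph has at most $tp+(m+u)p=O(p\sqrt{rp\ell})$ directed edges. A directed edge of an $r$-PAG is directed in every $r$-closed graph that it represents, so the same bound holds for the $r$-PAG. ∎
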